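# Average Convergence Behavior of the Rayleigh Quotient Iteration and of the Symmetric QR Algorithm with Rayleigh Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas, Yuan and Oja showed that the average inter-channel interference (ICI) of kurtosis-based FastICA falls asymptotically by a factor of three per iteration. We prove the same law for the Rayleigh quotient iteration with a uniformly random start. For every non-scalar Hermitian matrix, the average ICI is $(g+o(1))3^{-t}$ with $0<g<\infty$. For every non-scalar normal matrix, its exponential rate is exactly $1/3$. The underlying volume argument also bounds the cost of the complete QR algorithm with Rayleigh shifts, deflation included, with no assumption on eigenvalue gaps. Take a real symmetric $n\times n$ matrix of norm at most one and a tolerance $\varepsilon\le 1/(8n)$. After a random perturbation of norm at most $\varepsilon$ and tridiagonalization from a random vector, the expected total number of QR steps is at most $(n-1)\log_3\ln(1/\varepsilon)+O(n\ln(n\ln\ln(1/\varepsilon)))$. All results assume exact arithmetic.

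## 1 Introduction

Eigenvector computations underlie prewhitening and algebraic separation methods such as FOBI [1]. A classical procedure for this task is the Rayleigh quotient iteration (RQI),

$$\rho_t=\mathbf x_t^*A\mathbf x_t,\qquad \mathbf x_{t+1}=\frac{(A-\rho_tI)^{-1}\mathbf x_t}{\|(A-\rho_tI)^{-1}\mathbf x_t\|}.\tag{1}$$

Let $A$ be a normal $n\times n$ matrix with $m\ge2$ distinct eigenvalues $\lambda_i$ and spectral projectors $P_i$. Regarding each eigenspace as a channel, define

$$p_{i,t}=\|P_i\mathbf x_t\|^2,\qquad ICI_t=\frac{1-\max_i p_{i,t}}{\max_i p_{i,t}}.\tag{2}$$

Both RQI and single-unit FastICA with kurtosis contrast converge cubically near a solution. For FastICA with infinite data, Douglas, Yuan and Oja [2] showed that averaging over the initial vector gives a different picture, their "(1/3)rd Rule":

$$E\{ICI_t\}=g\,3^{-t}+o(3^{-t}).\tag{3}$$

Their derivation uses a closed-form solution of the recursion. Douglas [3] showed that FastICA on two sources of equal kurtosis has the same dynamics as RQI. In higher dimensions the two algorithms differ, since the shift in (1) couples all channels and can come arbitrarily close to any interior eigenvalue. Does the rule survive, and can it tell us how many steps a randomly started eigensolver needs?

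The global theory of RQI has been qualitative. Local cubic convergence goes back to Ostrowski [4]. Parlett and Kahan [5] and Parlett [6] proved that the residuals decrease and described the possible limits for symmetric and normal matrices. Batterson and Smillie studied the exceptional null set in the symmetric case [7] and found open sets of failure for real nonsymmetric matrices [8]. Banks, Garza-Vargas and Srivastava [9] note that the global convergence theory for RQI comes without an effective bound.

For the symmetric QR algorithm, the best published gap-free bound that we know is for Wilkinson's shift. It gives $O(\ln(1/\varepsilon))$ steps per deflation in the worst case, hence $O(n\ln(1/\varepsilon))$ in total [10, 11]. A specially designed shift attains the same bound for the first deflation of a normal matrix [9]. Local rates for general shifts are analyzed in [12], and deflation times for random matrices are studied empirically in [13].

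In this paper, we prove (3) for RQI on every non-scalar Hermitian matrix, and on every non-scalar normal matrix whose spectrum contains no right triangle. We then give a non-asymptotic bound that depends on the matrix only through its size. Finally, we extend this bound to a randomized version of the complete symmetric QR algorithm, whose step count turns out to be doubly logarithmic in $1/\varepsilon$ for every input.

Throughout, $\mathbf x_0$ is uniform on the unit sphere of $\mathbb C^n$. When $A$ is real symmetric, the sphere of $\mathbb R^n$ may be used instead.

## 2 The Two-Channel Case and a Volume Identity

We begin with a case that can be solved exactly. In terms of the weights in (2), the iteration is $\mathbf p_{t+1}=F(\mathbf p_t)$, where

$$F(\mathbf p)_i=\frac{h^2p_i}{|\lambda_i-\rho|^2},\qquad \rho=\sum_ip_i\lambda_i,\qquad h^{-2}=\sum_i\frac{p_i}{|\lambda_i-\rho|^2}.\tag{4}$$

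For $m=2$, the variable $y=\ln(p_2/p_1)$ satisfies $y_{t+1}=3y_t$, and $ICI=e^{-|y|}$. In the real $2\times2$ case, $y_0$ has density $1/(2\pi\cosh(y/2))$. Therefore

$$3^tE\{ICI_t\}=\int_{-\infty}^{\infty}\frac{e^{-|y|}\,dy}{2\pi\cosh(3^{-t}y/2)}\longrightarrow\frac1\pi,\tag{5}$$

which is the two-source equal-kurtosis constant of [2].

For larger $m$ we lose the explicit solution, but the expansion of volume remains. Let $\Delta$ be the closed probability simplex with its vertices removed. On its interior, define

$$\nu(d\mathbf p)=\frac{dp_1\cdots dp_{m-1}}{p_1\cdots p_m}.$$

For any fixed $i$, this is Lebesgue measure in the coordinates $\ln(p_k/p_i)$, $k\ne i$. These coordinates are familiar from the Toda lattice, where they turn steps with a fixed shift into translations; see [12].

The vector $\mathbf p_0$ has a Dirichlet law, whose $\nu$-density is

$$f(\mathbf p)=\frac{\Gamma(\sum_i a_i)}{\prod_i\Gamma(a_i)}\prod_ip_i^{a_i}\le (n-1)!\prod_ip_i^{1/2}.\tag{6}$$

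Here $a_i=\operatorname{rank}P_i$ for a complex start, and $a_i$ is half of that for a real start.

For $\mathbf q\in\Delta$, let $\sigma=\sigma(\mathbf q)$ minimize $\sum_iq_i|\lambda_i-\sigma|^4$ over $\mathbb C$. The Hessian of this function is positive definite everywhere. Thus $\sigma$ is unique, depends smoothly on $\mathbf q$, and is characterized by

$$\sum_iq_i|\lambda_i-\sigma|^2(\lambda_i-\sigma)=0.\tag{7}$$

Define the smooth functions

$$G(\mathbf q)_i=\frac{q_i|\lambda_i-\sigma|^2}{\sum_kq_k|\lambda_k-\sigma|^2},\qquad \chi(\mathbf q)=3\left(4-\frac{|\sum_kq_k(\lambda_k-\sigma)^2|^2}{(\sum_kq_k|\lambda_k-\sigma|^2)^2}\right)^{-1}.\tag{8}$$

The distribution $G(\mathbf q)$ has mean $\sigma$ and no mass at $\sigma$, so $G(\Delta)\subset\Delta$. Also $3/4\le\chi\le1$, and $\chi\equiv1$ for a real spectrum.

**Lemma 1:** *The map $F$ is a diffeomorphism between two open subsets of $\Delta$ of full measure, with inverse $G$. Its Jacobian with respect to $\nu$ is $3/\chi(F(\mathbf p))$, which equals $3$ for Hermitian $A$. Consequently, $\mathbf p_t$ is almost surely defined for all $t$ and has $\nu$-density $3^{-t}w_t$, where*

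$$w_t(\mathbf q)=f(G^t\mathbf q)\prod_{s=0}^{t-1}\chi(G^s\mathbf q).\tag{9}$$

*Proof:* Consider the interior points $\mathbf p$ for which $\rho(\mathbf p)$ is not an eigenvalue, and the interior points $\mathbf q$ for which $\sigma(\mathbf q)$ is not an eigenvalue. By (4) and (7), each condition excludes finitely many proper affine subspaces.

If $\mathbf q=F(\mathbf p)$, then $\rho(\mathbf p)$ solves (7), so $G(\mathbf q)=\mathbf p$. Conversely, $\rho(G(\mathbf q))=\sigma(\mathbf q)$ gives $F(G(\mathbf q))=\mathbf q$.

Write $p_i=e^{u_i}/\sum_ke^{u_k}$, and regard $v_i=\lambda_i-\rho$ as a vector in $\mathbb R^2$. The map $F$ lifts to $u_i\mapsto u_i-\ln|v_i|^2$, and $\partial\rho/\partial u_k=p_kv_k$. The derivative of the lift therefore has entries $\delta_{ik}+2p_kv_i^Tv_k/|v_i|^2$. By Sylvester's identity, its determinant is

$$\det\Big(I_2+2\sum_ip_i\frac{v_iv_i^T}{|v_i|^2}\Big)=4-\Big|\sum_ip_i\frac{(\lambda_i-\rho)^2}{|\lambda_i-\rho|^2}\Big|^2=\frac{3}{\chi(F(\mathbf p))}.$$

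The derivative fixes $(1,\dots,1)^T$, so the determinant is unchanged on passing to the coordinates $u_k-u_i$. A change of variables gives (9). ∎

We also need the classical monotonicity of the residual [5, 6]. Put

$$r_t^2=\|(A-\rho_tI)\mathbf x_t\|^2=\sum_ip_{i,t}|\lambda_i-\rho_t|^2.$$

By (4), the second and fourth moments of $|\lambda_i-\rho_t|$ under $\mathbf p_{t+1}$ are $h_t^2$ and $h_t^2r_t^2$. Hence

$$h_t^2=r_{t+1}^2+|\rho_{t+1}-\rho_t|^2,\qquad \sum_ip_{i,t+1}\big(|\lambda_i-\rho_t|^2-h_t^2\big)^2=h_t^2(r_t^2-h_t^2),\tag{10}$$

and so $r_{t+1}\le h_t\le r_t$. If the spectrum has diameter at most one, then $|\lambda_i-\rho_t|\le1$, and (4) gives

$$p_{i,t}\ge r_t^{2t}\,p_{i,0}.\tag{11}$$

## 3 Average Behavior of the Iteration for General Normal Matrices

Call $e=\{i,j\}$ a *Gabriel pair*, after [14], if the closed disc with diameter $[\lambda_i,\lambda_j]$ contains no other eigenvalue. A closest pair of eigenvalues is always a Gabriel pair. For Hermitian $A$, the Gabriel pairs are the pairs of consecutive eigenvalues. For such a pair and $k\notin e$, set

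$$y=\ln\frac{p_j}{p_i},\qquad z_k=\ln\frac{p_k}{\sqrt{p_ip_j}},\qquad \omega_k=2\ln\frac{|2\lambda_k-\lambda_i-\lambda_j|}{|\lambda_i-\lambda_j|}>0.\tag{12}$$

In these coordinates $\nu=dy\,dz$. The following theorem is proved in the Appendix.

**Theorem 1:** *Let $A$ be normal and not a multiple of the identity.*

*(a) There are constants $c,C>0$, depending on $A$, such that for all large $t$,*

$$c\,3^{-t}\le E\{ICI_t\}\le C\,t^{n-1}3^{-t}.$$

*(b) Suppose that no three eigenvalues form a right triangle, as is the case for every Hermitian matrix. Then, for $0<\eta<1$,*

$$\lim_{t\to\infty}3^tE\{ICI_t\}=g,\qquad \lim_{t\to\infty}3^t\Pr\{ICI_t>\eta\}=g\ln(1/\eta).\tag{13}$$

*The constant $g$ is finite and positive, and is given by a sum over the Gabriel pairs:*

$$g=2\sum_e\int_{\mathbb R^{m-2}}W_e(\zeta)\,d\zeta,\qquad W_e(\zeta)=\lim_{t\to\infty}w_t(y=0,\ z=\zeta-t\omega).\tag{14}$$

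The eigenvalues thus play the role that the kurtoses play in [2]: they set the level of the average ICI but not its asymptotic slope. For $m=2$, (14) reads $g=2f(\tfrac12,\tfrac12)$, in agreement with (5).

The constants in Theorem 1 depend on the spectrum. If the error is measured by the residual, this dependence can be removed. From now on, write $\ell=\ln(1/\varepsilon)$.

**Theorem 2:** *Let $A$ be as in Theorem 1 and let $0<\varepsilon<1$. Let $\tau_\varepsilon$ be the first $t$ at which $r_t$ is at most $\varepsilon$ times the diameter of the spectrum. Then, for every $t\ge0$,*

$$\Pr\{\tau_\varepsilon>t\}\le\big[2n(1+t\ell)\big]^{n-1}\,3^{-t}.\tag{15}$$

*Proof:* Scale the diameter to one. Where $q_i$ is the largest weight, the coordinates $u_k=\ln(q_k/q_i)$ are nonpositive and $q_k\le e^{u_k}$. Integrating each $u_k$ over $(-\infty,0]$ and summing over $i$ gives, for $b>0$,

$$\int\prod_k\min(1,\varepsilon^{-2t}q_k)^b\,\nu(d\mathbf q)\le m\,(2t\ell+1/b)^{m-1}.\tag{16}$$

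If $r(\mathbf q)>\varepsilon$, then (11) gives $(G^t\mathbf q)_k\le\min(1,\varepsilon^{-2t}q_k)$. Now combine (6), (9), and (16) with $b=1/2$, and use $m\le n$ and $n!\le n^{n-1}$. ∎

## 4 A Gap-Free Bound for the Complete QR Algorithm

Let $A$ be real symmetric with $\|A\|\le1$ and $n\ge2$, and let $0<\varepsilon\le1/(8n)$. Consider the following algorithm.

1. Add a symmetric matrix $X$ whose entries on and above the diagonal are independent and uniform on $[-\varepsilon/n,\varepsilon/n]$.
2. Reduce $A+X$ to tridiagonal form with nonnegative off-diagonal entries. Use an orthogonal matrix whose last column is an independent, uniformly distributed real unit vector.
3. Set to zero every off-diagonal entry that is at most $\varepsilon$. Stop if the matrix is diagonal. Otherwise, apply one QR step to the lowest unreduced block of order at least two, with the block's last diagonal entry as the shift, and repeat step 3.

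We have $\|X\|\le\varepsilon$, and each of the $n-1$ deflations is a perturbation of norm at most $\varepsilon$. The output is therefore orthogonally similar to a matrix within $n\varepsilon$ of $A$. Let $N_\varepsilon$ be the total number of QR steps.

**Theorem 3:** *There are absolute constants $C,C'$ such that, for all $A$ and $\varepsilon$ as above and all $t\ge1$,*

$$\Pr\{N_\varepsilon>t\}\le\big[(nt)^C\ell\big]^{n-1}\,3^{-t},\tag{17}$$

$$E\{N_\varepsilon\}\le(n-1)\log_3\ell+C'n\ln(n\ln\ell).\tag{18}$$

The leading term of (18) is the count one would obtain if each off-diagonal entry, in its turn, converged cubically from the first step. The idea of the proof is to keep the deflated entries as frozen coordinates, so that the expansion of volume accumulates over the whole run.

*Proof:* We use three standard facts. A *Jacobi matrix* $T$ of order $k$ is symmetric tridiagonal, with diagonal entries $\alpha_i$ and off-diagonal entries $\beta_j>0$. Let $\lambda_1<\dots<\lambda_k$ be its eigenvalues, and let $p_i$ be the squared last component of its $i$th unit eigenvector.

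* **(J1)** The map $T\mapsto(\lambda,\mathbf p)$ is a diffeomorphism onto the ordered spectra times the open simplex. It carries the measure $\mathrm{vol}=\prod d\alpha_i\prod d\ln\beta_j^2$ to $d\lambda\,\nu(d\mathbf p)$. This is the Jacobian formula of Dumitriu and Edelman [15], written in our coordinates.
* **(J2)** A unit eigenvector $v$ for $\lambda_i$ satisfies $|v_1v_k|\prod_{l\ne i}|\lambda_i-\lambda_l|=\beta_1\cdots\beta_{k-1}$. For each $j<k$, there is a monic polynomial $\pi$ of degree $k-j$ with $\pi(T)e_k=\beta_j\cdots\beta_{k-1}e_j$. See [16, Ch. 7].
* **(J3)** Let $T-\rho I=QR$ be invertible, with $R_{jj}>0$. Then $Q^TTQ$ is a Jacobi matrix with off-diagonal entries $\beta_jR_{j+1,j+1}/R_{jj}$, and $Qe_k$ is proportional to $(T-\rho I)^{-1}e_k$. See [12] and [16, Ch. 8].

By (J3), a QR step with shift $\alpha_k$ is the map $(\lambda,\mathbf p)\mapsto(\lambda,F(\mathbf p))$. By (J1) and Lemma 1, it is injective off a null set and multiplies $\mathrm{vol}$ by exactly $3$.

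Let $\mathrm{gap}$ denote the smallest eigenvalue spacing. When $\|T\|\le2$, (J2) gives

$$\min_ip_i\ge(\min_j\beta_j/4)^{2k},\qquad \min_j\beta_j\ge(\min_ip_i)^{1/2}(\mathrm{gap}/4)^k.\tag{19}$$

For the second inequality, note that $\|\pi(T)e_k\|^2=\sum_i p_i\pi(\lambda_i)^2$, and that some eigenvalue is at least $\mathrm{gap}/2$ away from every root of $\pi$.

*The initial density.* Put $M=n(n+1)/2$. Let $\phi_\mu$ be the density of the ordered eigenvalues when the entries of the perturbation are uniform on $[-\mu,\mu]$. Weyl's integration formula gives

$$\phi_\mu(\lambda)=c_n\,\mu^{-M}\prod_{i<l}(\lambda_l-\lambda_i)\cdot\mathrm{Haar}\{O:\ \max_{i,l}|(O\operatorname{diag}(\lambda)O^T-A)_{il}|\le\mu\}.$$

Suppose $0\le v_1\le\dots\le v_n\le\mu/M$. Replacing $\lambda$ by $\lambda+v$ does not decrease the product, and it changes each matrix entry by at most $\mu/M$. Hence

$$\phi_\mu(\lambda)\le e\,\phi_{\mu(1+1/M)}(\lambda+v).$$

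Integrating over $v$ gives $\phi_\mu\le e\,n!\,(M/\mu)^n$. Conditionally on $X$, the weights have the density (6). With $\mu=\varepsilon/n$, the density of the eigenvalues and the $\mathrm{vol}$-density of the initial Jacobi matrix are therefore both at most

$$D=e\,(n^5/\varepsilon)^n.$$

*The density after $s$ steps.* Let $S_s$ be the matrix after $s$ QR steps, with each zeroed entry restored to the value it had when it was zeroed. Almost surely $S_s$ is a Jacobi matrix, and $S_{s+1}$ is obtained from it by replacing one diagonal block with its QR transform. Restoring the entries is a perturbation of norm at most $2\varepsilon$. The ordered eigenvalues of $S_s$ are thus within $2n\varepsilon$ of those of $A$, and $\|S_s\|\le2$.

The blocks used in the first $s$ steps are determined by the times at which the $n-1$ off-diagonal entries are zeroed. There are at most $(s+1)^{n-1}$ possible sequences of blocks. For each sequence, $S_0\mapsto S_s$ is almost everywhere injective and multiplies $\mathrm{vol}$ by $3^s$. So, for every measurable set $\mathcal B$,

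$$\Pr\{N_\varepsilon\ge s,\ S_s\in\mathcal B\}\le(s+1)^{n-1}D\,3^{-s}\,\mathrm{vol}(\mathcal B).\tag{20}$$

*A region of small volume.* For an absolute constant $C_0\ge1$ to be chosen below, put

$$\theta=3^{-t}\Big(\frac{\varepsilon}{nt}\Big)^{C_0n},\qquad \beta_*=(\varepsilon\theta/4)^{n+3},\qquad \Lambda=\ln(4/\beta_*)=O(C_0n^3t\ell).$$

Let $\Omega$ be the set of Jacobi matrices whose ordered eigenvalues are within $2n\varepsilon$ of those of $A$ and whose off-diagonal entries are all at least $\beta_*$. By (19), $|\ln(p_i/p_n)|\le2n\Lambda$ on $\Omega$. Hence $\mathrm{vol}(\Omega)\le(4n\varepsilon)^n(4n\Lambda)^{n-1}$. The powers of $\varepsilon$ cancel in (20), leaving

$$\Pr\{N_\varepsilon>t,\ S_t\in\Omega\}\le e\,(4n^6)^n\big[4n(t+1)\Lambda\big]^{n-1}3^{-t}.\tag{21}$$

*Leaving the region.* By (19), $S_0\in\Omega$ unless $\min_i p_i<\theta^2$ or $\mathrm{gap}<\theta$. Thus

$$\Pr\{S_0\notin\Omega\}\le(n^2+n4^nD)\,\theta.\tag{22}$$

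Now suppose $S_s\in\Omega$, and let $T$ be the active block, of order $k$. Let $d$ be the distance from its shift $\alpha_k$ to its spectrum. In (J3) we have $d\le R_{jj}\le4$, so the new off-diagonal entries are at least $\varepsilon d/4$. Hence $S_{s+1}\in\Omega$ unless $d<\varepsilon^2(\theta/4)^n$.

In the exceptional case, let $T'$ be the leading submatrix of $T$ of order $k-2$. Then

$$\beta_{k-1}^2\,|\det(T'-\alpha_kI)|=|\det(T-\alpha_kI)|\le4^{k-1}d<\varepsilon^2\theta^n.$$

Since $\beta_{k-1}>\varepsilon$, this forces $k\ge3$, and $\alpha_k$ lies within $\theta$ of an eigenvalue of $T'$.

There are at most $n^2$ positions for the block. For each position, once all other entries are fixed, $\alpha_k$ is confined to a set of length at most $2n\theta$. The other diagonal entries lie in $[-2,2]$, and each $\ln\beta_j^2$ ranges over an interval of length at most $2\Lambda$. By (20), the probability of leaving $\Omega$ during the first $t$ steps is at most

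$$t\,(t+1)^{n-1}D\cdot2n^3\theta\,(8\Lambda)^{n-1}.\tag{23}$$

The sum of (22) and (23) is at most $\theta\,(C_0nt/\varepsilon)^{C_1n}$ for an absolute constant $C_1$. Since $nt/\varepsilon\ge32$, a sufficiently large $C_0$ makes this at most $3^{-t}$. Together with (21), this proves (17).

Finally, take $t=\lceil(n-1)(\log_3\ell+k)\rceil$. The right side of (17) is at most $2^{-k(n-1)}$ once $k$ exceeds an absolute multiple of $\ln(n\ln\ell)$. Summing the tail gives (18). ∎

Applied to (15), the last paragraph shows that $E\{\tau_\varepsilon\}$ also obeys the bound (18) when $\varepsilon\le1/16$. No perturbation of $A$ is needed for this.

## 5 A Graded Example

The factor $\ell^{n-1}$ in (15) and (17) is not an artifact of the method, because the iteration can pass through $n-1$ successive cubic phases.

**Theorem 4:** *For each $n\ge2$ there are $c,C>0$ with the following property. For all sufficiently small $\varepsilon$, there is a real diagonal matrix of norm one for which each of $\tau_\varepsilon$ and $N_\varepsilon$ exceeds $(n-1)\log_3\ell-C\ln\ln\ell$ with probability at least $c$. In particular, the exponent of $\ell$ in (15) and (17) cannot be lowered.*

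*Proof:* Constants may depend on $n$. Put $\delta=\exp(-2\cdot3^s)$, where $s$ is the largest integer for which $\delta^{3n^2s}\ge\varepsilon$. Then $s\ge\log_3\ell-O(\ln\ln\ell)$. Take $\lambda_k=\delta^{k-1}$ for $1\le k\le n$. The estimates below are unaffected if each eigenvalue moves by at most $\varepsilon$.

Let $y_k=\ln(\sum_{i>k}p_i/p_k)$ for $k<n$. With a probability $c>0$ that does not depend on $\varepsilon$, every $y_k$ starts in $[0.95,1.05]$. Work on this event, and divide time into $n-1$ phases of $s+1$ steps. We claim that at the start of phase $k$:

1. the ratios among $p_k,\dots,p_n$ equal their initial values up to factors $1+O(\delta^{1/4})$;
2. $\sum_{i<k}p_i\lambda_i=O(\delta^{1/4})\,p_k\lambda_k$.

Both statements are trivial for $k=1$. As long as the second holds and $0\le y_k\le1.1\cdot3^s$, we have $c\,\delta^{0.55}\le p_k\le1/2$. It follows that

$$\rho=p_k\lambda_k\,(1+O(\delta^{1/4})),\qquad |\lambda_i-\rho|=\rho\,(1+O(\delta^{0.45}))\quad(i>k).$$

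By (4), one step then maps $y_k$ to $3y_k+O(\delta^{1/4})$. It changes the ratios among $p_{k+1},\dots,p_n$ by factors $1+O(\delta^{0.45})$, and it decreases $p_i/p_k$ for $i<k$. These estimates therefore apply to all $s+1$ steps of the phase. At its end $y_k\ge0.9\cdot3^{s+1}$, so $p_k\le\delta^{1.35}$. This gives the claim for $k+1$.

For $t\le(n-1)s$, the term $p_k(\lambda_k-\rho)^2$ of the current phase shows that $r_t\ge\delta^n>\varepsilon$. By (11) and (19), every off-diagonal entry of the corresponding Jacobi matrix is at least

$$c\,\delta^{n^2s}(\delta^n/4)^n>\delta^{3n^2s}\ge\varepsilon.$$

So RQI has not stopped by time $(n-1)s$, and the QR algorithm has not deflated. ∎

## 6 Conclusions

The (1/3)rd Rule does not depend on the closed-form solution available for FastICA. For the Rayleigh quotient iteration on Hermitian matrices, it holds because each step is almost everywhere invertible and triples a volume. The same fact bounds the total cost of the randomized symmetric QR algorithm with Rayleigh shifts, whatever the eigenvalue gaps.

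Three questions remain open here. We do not know whether the limit (13) exists when the spectrum contains a right triangle, whether the perturbation in Theorem 3 can be omitted, or whether the $n\ln n$ part of (18) is necessary.

## Appendix: Proof of Theorem 1

Scale the spectrum to diameter one. Constants $c,C>0$ may depend on $A$ and on the threshold $\eta$ fixed below. When $m=2$, the variable $z$ is absent and the statements about it are vacuous.

*Near a vertex.* If $p_i$ is the largest weight and the ICI is small, then $|\lambda_i-\rho|\le ICI$, while $|\lambda_k-\rho|\ge c$ for $k\ne i$. By (4), $ICI(F(\mathbf p))\le C\,ICI(\mathbf p)^3$. Choose $\eta_0\in(0,1)$ such that

$$ICI_t\le\eta_0\ \Longrightarrow\ ICI_{t+1}\le ICI_t^2.\tag{24}$$

Fix $0<\eta\le\eta_0$ and let $K=\{ICI>\eta\}$. If $\mathbf p_t\in K$, then all earlier iterates lie in $K$. Since $r$ vanishes only at the vertices, we can fix $\varepsilon>0$ such that $r>\varepsilon$ on $K$.

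*Near an edge.* Fix a Gabriel pair $e$, use the coordinates (12), and put $Z=\sum_ke^{z_k}$. On the edge $Z=0$, both $\rho$ and $\sigma$ lie on the open segment $(\lambda_i,\lambda_j)$, which contains no eigenvalue. The increments of $y$ and $z$ under $F$ and $G$ are therefore smooth functions of $(y,e^z)$ near compact parts of the edge. Evaluating them at $Z=0$ gives

$$F(y,z)=\big(3y+O(Z),\ z-\omega+O(|y|+Z)\big),\tag{25}$$

$$G(y,z)=G_0(y,z)+O(Z),\qquad G_0(y,z)=\big(y/3,\ z+\omega+B(y)\big),\qquad \chi=1-O(Z).\tag{26}$$

Here $B$ is smooth with $B(0)=0$. The estimates are uniform for bounded $y$ and small $Z$. The derivatives of $G-G_0$ with respect to $(y,z)$ are also $O(Z)$.

Put $Y=\ln(2/\eta)$. Let $U_e=\{|y|<Y,\ Z<Z_0\}$, a relatively open subset of $\Delta$, and let $U=\bigcup_eU_e$.

**Lemma 2:** *For sufficiently small $Z_0$, the following holds. If $\mathbf p_s\in U_e$ and $\mathbf p_t\in K$ with $s\le t$, then*

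$$|y_t|\le Y,\qquad |z_t-z_s+(t-s)\omega|\le C.$$

*An orbit ending in $K$ visits at most one of the sets $U_e$.*

*Proof:* Choose $Z_1\le\eta/2$ so small that (25) applies on each set $\{|y|\le Y,\ Z\le Z_1\}$, and that these sets are disjoint for different pairs. Since $ICI\le e^{-|y|}+Z$, a point of $K$ with $Z\le Z_1$ has $|y|\le Y$.

Suppose that $Z(\mathbf p_l)\le Z_1$ for $s\le l\le s'$, where $s'<t$. For $s\le l<s'$, (25) gives $|y_l|\le|y_{l+1}|/3+CZ(\mathbf p_l)$. Hence

$$\sum_{l=s}^{s'}|y_l|\le C\Big(1+\sum_{l=s}^{s'}Z(\mathbf p_l)\Big).$$

Using (25) again,

$$|z_{s'+1}-z_s+(s'+1-s)\omega|\le C\Big(1+\sum_{l=s}^{s'}Z(\mathbf p_l)\Big).\tag{27}$$

Decrease $Z_1$ until $CZ_1\le\frac12\min_k\omega_k$. Then $Z(\mathbf p_{s'+1})\le CZ_0e^{-c(s'+1-s)}$, which is at most $Z_1$ if $Z_0$ is small. By induction, this decay holds up to time $t$, so the sum in (27) is bounded. The last assertion follows from disjointness at time $t$. ∎

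The next lemma shows that an orbit which avoids $U$ for a long time carries little density. For an orbit $\mathbf p_0,\dots,\mathbf p_t$, define

$$H=1+\max_i\ln\frac1{p_{i,0}}+\sum_{l=1}^t\ln\frac1{\chi(\mathbf p_l)}.$$

By (6) and (9),

$$w_t(\mathbf p_t)\le Ce^{-H/4}\prod_ip_{i,0}^{1/4}.\tag{28}$$

**Lemma 3:** *Assume that no three eigenvalues form a right triangle, and let $\mathbf p_t\in K$. Let $s$ be the first time at which the orbit lies in $U$, with $s=t$ if there is none. Then $s\le CH$.*

*Proof:* Let $\mathcal C$ be the compact set of those $\mathbf p$ with $r(\mathbf p)\ge\varepsilon$ that are supported on the circle $|\lambda-\rho(\mathbf p)|=r(\mathbf p)$. Only finitely many circles occur, because each one either passes through three eigenvalues or has two of them as the ends of a diameter.

Call the step ending at time $l\le t$ *slow* if $r_{l-1}-r_l\le\delta$. At most $1/\delta$ steps are not slow. By (10) and compactness, the following hold uniformly over slow steps as $\delta\to0$:

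* the distance from $\mathbf p_l$ to $\mathcal C$ tends to zero;
* the pairs $(\rho_{l-1},r_{l-1})$, $(\rho_{l-1},h_{l-1})$ and $(\rho_l,r_l)$ approach one another.

For small $\delta$, all these pairs therefore stay close to the center and radius of a single circle throughout any run of consecutive slow steps. Consider such a run that begins at time $l_0$ and ends before time $s$.

Suppose first that an eigenvalue $\lambda_k$ lies strictly inside its circle. By (4), $p_k$ grows by a factor of at least $e^c$ at each step of the run. By (11), $p_{k,l_0}\ge e^{-H}\varepsilon^{2l_0}$. The run thus has length at most $C(H+l_0)$.

Suppose instead that no eigenvalue lies strictly inside. We claim that, for small $\delta$, each step of the run has $\chi(\mathbf p_l)\le1-\delta$. Otherwise, letting $\delta\to0$ gives a limit point $\mathbf p\in\mathcal C\setminus U$ with $\chi(\mathbf p)=1$ and no eigenvalue inside its circle.

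At this point $\sigma=\rho$, by (7). By (8), $(\lambda_i-\rho)^2$ is then constant on the support of $\mathbf p$. So $\mathbf p$ puts equal weights on two antipodal eigenvalues. A third eigenvalue on the circle would form a right triangle with them, so they are a Gabriel pair. Thus $\mathbf p\in U$, a contradiction. The claim follows, and the run has length at most $H/\delta$.

Fix such a $\delta$. There are at most $1/\delta+1$ maximal runs, and one beginning at time $l_0$ has length at most $C(H+l_0)$. Induction over this bounded number of runs gives $s\le CH$. ∎

**Lemma 4:** *Let $A$ be any normal matrix, let $e$ be a Gabriel pair, and put $b(y)=\sum_{l\ge0}B(3^{-l}y)$. The limit $W_e$ in (14) exists, and for all $(y,\zeta)$,*

$$\lim_{t\to\infty}w_t(y,\zeta-t\omega)=W_e(\zeta+b(y)).\tag{29}$$

*Moreover, $W_e(\zeta)>0$ when all coordinates of $\zeta$ are sufficiently negative.*

*Proof:* Fix $(y,\zeta)$; constants may now depend on it. Work on the strip whose first coordinate is at most $|y|+1$ in magnitude, with the norm $\|(y',z')\|=L|y'|+\|z'\|_\infty$. Take $L\ge1$ so large that $\|B'\|_\infty\le2L/3$ on the strip. Then $G_0$ is nonexpanding there, and $\|DG\|\le1+CZ$ for small $Z$.

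For $k\le t$, let $\xi_k^t=G^{t-k}(y,\zeta-t\omega)$. Its counterpart under $G_0$ is

$$\bar\xi_k^{\,t}=\big(3^{k-t}y,\ \zeta-k\omega+b(y)-b(3^{k-t}y)\big).$$

Within unit distance of $\bar\xi_k^{\,t}$ we have $Z\le Ce^{-ck}$. Take $k_0$ large, independently of $t$. Downward induction from $k=t$, using (26), gives

$$\|\xi_k^t-\bar\xi_k^{\,t}\|\le C\sum_{l>k}e^{-cl}\le1\qquad(k_0\le k\le t).\tag{30}$$

Define $\tilde\xi_k^{\,t'}$ in the same way from the point $(0,\zeta+b(y)-t'\omega)$. Both model points tend to $(0,\zeta+b(y)-k\omega)$. By (30),

$$\limsup_{t,t'\to\infty}\|\xi_k^t-\tilde\xi_k^{\,t'}\|\le Ce^{-ck}.$$

The function $Z$ is convex, so the bound on $DG$ holds along the segments joining the two orbits. Passing from index $k$ down to any index $k'\ge k_0$ therefore multiplies their distance by at most $\prod_l(1+Ce^{-cl})\le C$. Letting $k\to\infty$ shows that $\xi_{k'}^t$ and $\tilde\xi_{k'}^{\,t'}$ converge to a common limit.

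By (9) and (26),

$$w_t(y,\zeta-t\omega)=w_k(\xi_k^t)\prod_{l=k+1}^t\chi(\xi_l^t)=w_k(\xi_k^t)\big(1-O(e^{-ck})\big),$$

and likewise for the second orbit. The functions $w_k$ are continuous and uniformly bounded. Letting $t,t'\to\infty$ and then $k\to\infty$ proves both the existence of $W_e$ and (29).

If $y=0$ and $\zeta$ is sufficiently negative, we may take $k_0=0$. Then $\xi_0^t$ stays within unit distance of $(0,\zeta)$, where $f$ is bounded below. The product of the factors $\chi$ is also bounded below, so $W_e(\zeta)>0$. ∎

*Proof of (b).* Up to a null set, each $\mathbf q\in K$ is the endpoint $\mathbf p_t$ of a unique orbit. Let $K_{t,e}$ be the set of those $\mathbf q$ whose orbit visits $U_e$. These sets are disjoint by Lemma 2.

On the rest of $K$, Lemma 3 gives $H\ge ct$. By (28), (11), and (16) with exponent $1/4$, the integral of $w_t$ over that part is at most $Ce^{-ct}(1+t)^{m-1}$. This tends to zero.

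On $K_{t,e}$, substitute $z=\zeta-t\omega$, and let $s$ be the time of first entry into $U_e$. By (11), the coordinates of $z_s$ lie in $[-H-2s\ln(1/\varepsilon),\,0]$. Lemmas 2 and 3 then give $|y|\le Y$ and

$$|\zeta|\le|z_s+s\omega|+C\le CH.$$

By (28), $w_t\le Ce^{-c|\zeta|}$ on $K_{t,e}$, uniformly in $t$.

For fixed $(y,\zeta)$, the ICI of $(y,\zeta-t\omega)$ tends to $e^{-|y|}$. By (30), the orbit ending at this point visits $U_e$ when $t$ is large. The indicator of $K_{t,e}$ therefore tends almost everywhere to that of $\{|y|<\ln(1/\eta)\}$.

We can now apply dominated convergence with (29). The translation by $b(y)$ disappears on integrating over $\zeta$. It follows that $g<\infty$ and that

$$3^tE\{\varphi(ICI_t);\ ICI_t>\eta\}\longrightarrow\frac g2\int_{|y|<\ln(1/\eta)}\varphi(e^{-|y|})\,dy\tag{31}$$

for every bounded, piecewise continuous $\varphi$ on $[0,m-1]$. Lemma 4 gives $g>0$. Taking indicators for $\varphi$ proves the second limit in (13). Taking $\varphi(x)=x$ gives the limit $g(1-\eta)$.

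It remains to control small values of the ICI. Put $\eta_k=\eta_0^{2^k}$. By (24) and (31), for $k\le t$,

$$\Pr\{ICI_t>\eta_k\}\le\Pr\{ICI_{t-k}>\eta_0\}\le C\,3^{k-t},$$

where $C\ge1$ depends only on $A$ and $\eta_0$. The resulting bound is trivial for $k>t$. Hence

$$3^tE\{ICI_t;\ ICI_t\le\eta_{k_1}\}\le C\sum_{k\ge k_1}3^{k+1}\eta_k.\tag{32}$$

The right side tends to zero as $k_1\to\infty$. Taking $\eta=\eta_{k_1}$ in (31) completes the proof of (b).

*Proof of (a).* Theorem 2 gives $\Pr\{ICI_t>\eta_0\}\le C(1+t)^{n-1}3^{-t}$. The argument for (32), with $k_1=0$ and $ICI\le m-1$, then gives the upper bound.

For the lower bound, let $e$ be a closest pair of eigenvalues. Apply Fatou's lemma to $\int ICI\cdot w_t\,d\nu$ in the variables $(y,\zeta)$. By Lemma 4,

$$\liminf_{t\to\infty}3^tE\{ICI_t\}\ge2\int W_e(\zeta)\,d\zeta>0.\qquad∎$$
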